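# Private Everlasting Prediction with Adversarial Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a prediction problem in which an algorithm is trained on a labeled sample and then labels a stream of queries chosen by an adaptive adversary. It must be differentially private with respect to both the sample and the queries. For general VC classes, the best published algorithms need about $\sqrt T$ examples to answer $T$ queries, and about $1/\gamma$ examples to run forever when only a fraction $\gamma$ of the queries come from the data distribution. We show that neither cost needs to be polynomial: for every class of finite VC dimension, $T^{o(1)}$ and $\gamma^{-o(1)}$ examples suffice, respectively. This answers a question of Stemmer (2024). The main tool is a selection rule that uses a few past queries to make its output exactly invariant under small changes of the sample. We complement these results with a lower bound of $\Omega(T^{1/4})$ for a partial concept class of VC dimension one, which shows that they cannot follow from learnability alone.

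## 1 Introduction

We consider binary classification when the training data must be protected by differential privacy [KLNRS08]. Without privacy, a class is learnable exactly when its VC dimension $d$ is finite. A private learner that publishes its hypothesis needs the much stronger condition of finite Littlestone dimension [ALMM19, BLM20], which already fails for thresholds on the line.

This gap motivated *private prediction* [DF18], in which the hypothesis stays secret and only the labels of individual queries are released. A noisy vote among hypotheses trained on disjoint subsamples answers $T$ queries from $\tilde O(d\sqrt T)$ examples [DF18, BTT18]. When the queries come from the data distribution, they can be recycled as training data. Naor, Nissim, Stemmer and Yan [NNSY23] used this to answer infinitely many queries from $\tilde O(d^2)$ examples, while also protecting the queries. This protection matters in applications, since a patient who asks for a diagnosis reveals as much as one in the training set.

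**Prediction with private and adversarial queries.** Recycling is vulnerable to anyone who can submit queries. Stemmer [Ste24] therefore introduced *private everlasting robust prediction*, where each query is honest with probability $\gamma$ and adversarial otherwise. He obtained sample complexity $\tilde O(d^2/\gamma)$ for general classes, and polylogarithmic dependence on $1/\gamma$ for rectangles and decision stumps. He left open whether a generic construction can have sample complexity growing more slowly than $1/\gamma$.

For a finite horizon, Yan [Yan26] obtained polylogarithmic dependence on $T$ against oblivious adversaries, and against adaptive adversaries for halfspaces. These algorithms do not protect the queries. Yan asked whether the same dependence is possible for all VC classes against adaptive adversaries, and whether it is possible with query privacy. Both works lead to the following question.

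> *For general VC classes, must a predictor that protects its queries pay a polynomial price for withstanding an adaptive adversary?*

**Our contributions.** We show that it need not. Every VC class admits a query-private predictor that answers $T$ adaptive queries from $T^{o(1)}$ examples. Its accuracy holds even against an adversary that knows the training sample. We then derive an everlasting robust predictor that uses $\gamma^{-o(1)}$ examples.

Last, we show that a polynomial price is necessary for partial concept classes [AHHM21], even at VC dimension one and against oblivious adversaries. Partial classes were recently used to separate online from private learning [Sep26]. That separation concerns published hypotheses, whereas ours concerns prediction.

| Setting (queries protected) | Best published | This work |
|---|---|---|
| VC classes, $T$ adaptive queries | $\tilde O(\sqrt T)$ [DF18, BTT18] | $T^{o(1)}$ |
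| VC classes, everlasting | $\tilde O(1/\gamma)$ [Ste24] | $\gamma^{-o(1)}$ |
| Partial classes, $T$ queries | $\tilde O(\sqrt T)$, by the same vote | $\Omega(T^{1/4})$ |

Our upper bounds are information-theoretic and asymptotic. They are subpolynomial but not polylogarithmic, so the strongest form of Yan's query-privacy question is not resolved here.

**Organization.** Section 2 gives the model and Section 3 states the results. Section 4 presents the selection rule, and Section 5 builds the predictor from it. Section 6 treats infinite streams and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

**Prediction setup.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. We take $\mathcal X$ countable, only to avoid questions of measurability. A distribution $\mu$ and a target $c\in\mathcal H$ are fixed and unknown. The predictor receives a list $S$ of $n$ i.i.d. examples $(x,c(x))$ with $x\sim\mu$. Then, in each round $t\in[T]$:

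1. The predictor fixes a secret hypothesis $h_t:\mathcal X\to\{0,1\}$.
2. The adversary chooses a query $x_t$.
3. The predictor releases $h_t(x_t)$.

**Definition 1 (Accuracy).** A predictor is $(\alpha,\beta)$-*accurate* if, for every $\mu$, $c$ and adversary, with probability at least $1-\beta$ we have $\mu(h_t\ne c)\le\alpha$ for all $t$. The adversary may know $\mu$, $c$, $S$ and all past answers.

**Definition 2 (Privacy; cf. [NNSY23, Ste24]).** A *record* is an entry of $S$ or a query. An adversary chooses $S$ arbitrarily and the queries adaptively. For one record of its choice it supplies two alternatives, either of which may be a blank $\bot$. In world $b\in\{0,1\}$ the predictor receives alternative $b$. If this record is a query, its answer is withheld. The predictor is $(\varepsilon,\delta)$-*private* if $\mathbb P_b(E)\le e^\varepsilon\,\mathbb P_{1-b}(E)+\delta$ for every adversary, both values of $b$, and every event $E$ determined by the adversary's view.

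**Everlasting robust prediction.** In the $\gamma$-*everlasting* model [Ste24] there are infinitely many rounds. Independently in each round, with probability $\gamma$ the query is *honest*, meaning a fresh draw from $\mu$. Otherwise the adversary chooses it. Accuracy must hold for all rounds simultaneously, and Definition 2 must hold for every finite horizon.

**Further notation.** Let $\mathcal Z=(\mathcal X\times\{0,1\})\cup\{\bot\}$. We write $h[(x,y)]=\mathbf 1[h(x)\neq y]$ and $h[\bot]=0$. For a list $W$ of elements of $\mathcal Z$, $\operatorname{err}_W(h)$ is the average of $h[z]$ over $W$, or $0$ if $W$ is empty. We fix a well-ordering of $\mathcal H$ and break all ties by fixed rules.

Put $\ell=\ln T$. The noisy comparison $\mathsf{Test}(s)$ says *yes* if $s+\xi/\ell^2\ge0$, where $\xi$ is a fresh standard logistic variable. Its log-odds of saying yes are $\ell^2s$.

## 3 Main Results

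Our main result bounds the cost of a finite adaptive stream.

**Theorem 1.** *Fix $d\geq1$ and $\alpha,\varepsilon\in(0,1)$. For all sufficiently large $T$, every class of VC dimension at most $d$ has an $(\alpha,T^{-2})$-accurate and $(\varepsilon,T^{-2})$-private predictor for $T$ rounds with*
$$n\le\exp\Big((\ln T)^{1-1/(10\ln\ln\ln T)}\Big)=T^{o(1)}.$$

After polynomially many rounds in $1/\gamma$, the honest queries are numerous enough to replace the sample. This gives the following everlasting guarantee.

**Theorem 2.** *Fix $d\ge1$ and $\alpha,\varepsilon\in(0,1)$. There is $T_0$ such that the following holds for all $\beta,\delta,\gamma\in(0,1)$. Every class of VC dimension at most $d$ has an $(\alpha,\beta)$-accurate and $(\varepsilon,\delta)$-private $\gamma$-everlasting predictor whose sample size obeys the bound of Theorem 1 with $T=\lceil\max\{T_0,\gamma^{-12},1/\beta,1/\delta\}\rceil$.*

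In particular, $n=\gamma^{-o(1)}$ whenever $\beta$ and $\delta$ are at least polynomial in $\gamma$.

One may hope to obtain these results from an arbitrary non-private learner, as is possible for the $\sqrt T$ bound. Our last result rules this out. A *partial* class consists of functions $c:\mathcal X\to\{0,1,*\}$. Shattering uses only the labels $0$ and $1$, and $\mu$ must be supported where $c\ne*$.

**Theorem 3.** *For every $T\geq10^4$ there is a partial class of VC dimension one for which every $(1/10,1/10)$-accurate and $(1,1/T)$-private predictor for $T$ rounds has $n\ge T^{1/4}/400$. This holds even if accuracy is required only against adversaries that see neither $S$ nor the answers.*

### 3.1 Overview of the algorithmic approach

The predictor shifts the privacy load from the sample to the queries. A *teacher* is a small collection of records from which hypotheses are computed. A noisy vote of $K$ teachers can answer nearly $K^2$ queries, which is enough to supply $K^{3/2}$ new teachers. Voting and recycling are standard [DF18, BTT18, NNSY23].

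The difficulty is that adversarial queries can be unrepresentative together even when each looks representative alone. Consider root-to-leaf paths in a wide tree, and let each query be a random child of the previous one. Every concept has negligible mass under each query's distribution, yet one concept contains all the queries. This example underlies the lower bounds for prediction with abstention in [EG26, YB26].

**Exactly stable teachers.** Since its queries cannot replace the sample, each teacher keeps consulting the sample. We arrange that its output does not change at all when the sample changes slightly. This requires its queries to be representative only for finitely many hypotheses chosen in advance.

**Collecting queries for new teachers.** A smaller panel of teachers names those hypotheses and runs a filter that accepts only useful queries. The filter is an approachability strategy in the sense of Blackwell [Bla56]. It accepts a noticeable part of the data distribution, and a fresh copy of the algorithm serves the rest.

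A private filter cannot attend to one particular teacher, so a few teachers remain unstable. We silence these with soft gates. A fractional matching argument shows that one record can move the gates of only a few teachers.

**Parameters.** Set
$$k=\lceil7d\log_2\ell\rceil,\qquad R=\lceil\ell^2\rceil,\qquad\kappa=\frac{\alpha}{10^5k},$$
and let $L$ be the largest integer with $\kappa^{L+1}\ge\ell^{-1/4}$. For $0\le j\le L$, let
$$\tau_j=\kappa^{L+1-j},\qquad\eta_j=\tau_j/400,\qquad a_j=8k\tau_j.$$
Finally, let $K_0=\lceil T^{(2/3)^L}\rceil$, $K_j=\lceil K_{j-1}^{3/2}\rceil$ and $n=RK_0$.

Then $L=(\frac14+o(1))\ln\ell/\ln\ln\ell$. For large $T$, which we assume from now on,
$$K_0\ge e^{\sqrt\ell},\quad T\le K_L\le T^2,\quad n\le K_1,\quad(5k)^L\le\ell^{1/4},\tag{1}$$
$$\tau_0\ge\ell^{-1/4},\quad\eta_1\ge2\ell^{-1/4},\quad a_{j-1}\le\alpha\eta_j/20,\quad a_L\le\alpha/20.\tag{2}$$

## 4 Exactly stable selection from few queries

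Fix lists $W_1,\dots,W_k$ of elements of $\mathcal Z$, called *windows*, and a nonempty subclass $\mathcal C\subseteq\mathcal H$. Fix also a function $e:\mathcal H\to[0,1]$ with finitely many values, which will be the error on the private sample.

An *$s$-cell* of $\mathcal C$ is a class of the relation "agree on all instances in $W_1,\dots,W_s$". The only $0$-cell is $\mathcal C$. For a cell $V$, let $N(V)$ be the number of $k$-cells it contains.

**Definition 3 (Faithful windows).** The windows are *$\tau$-faithful* for $(\mathcal C,e)$ if for every $s\in[k]$, every $(s-1)$-cell $V$ and every $h\in V$, some $g\in V$ satisfies
$$|e(g)-e(h)|\le\tau\quad\text{and}\quad|\operatorname{err}_{W_s}(g)-e(h)|\le\tau.$$

This is much weaker than uniform convergence. Each window must be accurate only for one representative of each earlier cell and each error level. The following rule looks for a hypothesis whose error is close to a given value $v$.

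> **Algorithm 1: $\mathsf{Select}(\mathcal C,v)$**, with windows $W_1,\dots,W_k$, tolerance $\tau$ and error function $e$
>
> 1. A *candidate* is a pair $(s,V)$, where $s\in[k]$ and $V$ is an $s$-cell. Its *value* $u$ is the common value of $\operatorname{err}_{W_s}$ on $V$. Its *core* is $\{h\in V:|e(h)-u|\le3\tau\}$.
> 2. With $V^-$ the $(s-1)$-cell containing $V$, its *score* is
> $$\log_2N(V^-)+\frac s2+\frac{|u-v|}{16\tau}.$$
> 3. Among the candidates with nonempty core, take the one of least score. Return $(g,u)$, where $g$ is the first member of its core. If there is no such candidate, return the first member of $\mathcal C$ and the value $0$.

Only the cores depend on $e$. If the winning cell had a hypothesis near the edge of its core, faithfulness would produce a cell with at most half as many descendants and a better score. The winning core is therefore surrounded by a gap.

**Lemma 4.** *Suppose the windows are $\tau$-faithful for $(\mathcal C,e)$ and $k\ge2\log_2N(\mathcal C)+3$. Then the output $(g,u)$ of $\mathsf{Select}(\mathcal C,v)$ satisfies*
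$$|e(g)-u|\le2\tau,\qquad|e(g)-v|\le\min_{h\in\mathcal C}|e(h)-v|+8k\tau.$$
*Moreover, the output is unchanged if $e$ is replaced by any $e'$ with $\|e-e'\|_\infty\le\tau$.*

Giving up some error to pass to a simpler subclass also appears in the irreducibility method of [GGKM21] and the shrinkage method of [Yan26]. Here simplicity is measured on a teacher's own windows, and the stability is exact.

## 5 Aggregation procedure

### 5.1 Panels of teachers

A *process* owns a list $S'\in\mathcal Z^n$, obtained by blanking some entries of $S$. It uses the error function $e=\operatorname{err}_{S'}$.

Teachers at one level must work inside cells defined by teachers at all higher levels. We therefore index them by tuples. Let $I_j=[K_L]\times\dots\times[K_j]$, and let $I_{L+1}$ contain only the empty tuple.

The routine $\mathsf{Build}_j$ receives, for each $i\in I_{j+1}$, a list $\mathcal L(i)$ of nonempty subclasses that includes $\mathcal H$. It returns a *level-$j$ panel*, consisting of $K_j$ teachers and a *gate* $G:I_j\to[0,1]$. Teacher $b$ is a map $(\mathcal C,v)\mapsto\mathsf{Ans}_b(\mathcal C,v)\in\mathcal C\times[0,1]$.

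The base routine $\mathsf{Build}_0$ randomly partitions the positions of $S'$ into $K_0$ groups of size $R$. Teacher $b$ returns the first $g\in\mathcal C$ whose error on group $b$ is closest to $v$, together with that error. The gate is identically $1$.

> **Algorithm 2: $\mathsf{Build}_j(\mathcal L)$ for $j\ge1$**
>
> For $s=1,\dots,k$:
>
> 1. For $(i,a)\in I_j$, let $\mathcal L_s(i,a)$ consist of $\mathcal H$ and all $(s-1)$-cells of members of $\mathcal L(i)$ with respect to $W_{a,1},\dots,W_{a,s-1}$. Call $\mathsf{Build}_{j-1}(\mathcal L_s)$ to obtain a *helper panel* with gate $G_s$.
> 2. For $\iota=(i,a,b)\in I_{j-1}$, list the answers $\mathsf{Ans}_b(V,v)$ for all $V\in\mathcal L_s(i,a)$ and $v\in\{0,\frac1n,\dots,1\}$. Pad by repetition to obtain $(g_{\iota,q},u_{\iota,q})_{q\in[Q]}$, where $Q=(n+1)(L+1)(T+1)^d$.
> 3. Let $J=I_{j-1}\times[Q]\times\{\pm1\}$. Define $\phi(z)\in[-1,1]^J$ and $\Phi:\mathbb R^J\to\mathbb R$ by
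> $$\phi(z)_{\iota,q,\pm}=\pm G_s(\iota)\big(g_{\iota,q}[z]-u_{\iota,q}\big),\qquad\Phi(Y)=\max_{w\in\mathcal W}\Big\{\langle w,Y\rangle+\frac{\operatorname{Ent}(w)}{\eta_j}\Big\}.$$
> Here $\operatorname{Ent}$ is Shannon entropy. The set $\mathcal W$ consists of the distributions on $J$ under which each coordinate of $\iota$ takes each value with probability at most $1/K_{j-1}$.
> 4. Start with an empty list $U$ and run $R$ *stages*. In each stage, set $Y=K_j^{-1}\sum_{z\in U}\phi(z)$ and define the *filter*
> $$f(z)=\Phi(Y+\phi(z))-\Phi(Y).$$
> Obtain a *pool* $P$ for this filter from Algorithm 3, and append it to $U$.
> 5. Assign each element of $U$ to an independent uniform $a\in[K_j]$. This forms the windows $W_{a,s}$.
> 6. Call $\iota=(i,a,b)$ *certified* if $|\operatorname{err}_{W_{a,s}}(g_{\iota,q})-u_{\iota,q}|\le\tau_j/2$ for all $q$. Set
> $$p_s(i,a)=\frac1{K_{j-1}}\sum_bG_s(i,a,b)\,\mathbf 1[(i,a,b)\text{ is certified}].$$
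>
> Return the gate $G=\prod_{s=1}^k\min\{1,2p_s\}$. Teacher $a$ is $\mathsf{Select}$ with windows $W_{a,1},\dots,W_{a,k}$, tolerance $\tau_j$ and error function $e$.

The padding length $Q$ suffices because every list of subclasses is a union of at most $L+1$ partitions of $\mathcal H$, each determined by the labels of at most $T$ instances. The set $\mathcal W$ is nonempty because it contains the uniform distribution.

For a level-$j$ panel and $\iota=(i,b)\in I_j$, let $g_\iota$ be the hypothesis in $\mathsf{Ans}_b(\mathcal H,0)$. The panel's *vote* is
$$\operatorname{vote}(x)=\frac1{|I_j|}\sum_{\iota\in I_j}G(\iota)\,g_\iota(x).$$

### 5.2 The predictor

Each process runs $\mathsf{Build}_L$ on the single list $\{\mathcal H\}$, pausing whenever it needs a pool. Its *current panel* is the helper panel of its open stage, or its level-$L$ panel once it has finished. The predictor keeps a stack of processes. The top one has finished and all the others are waiting. Below, $j$, $f$ and $P$ refer to the open stage of the process concerned.

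> **Algorithm 3: The predictor**
>
> Start with one process that owns $S$, and advance it.
>
> **To advance a process**, run it until it finishes or opens a stage. When it opens a stage, run $\mathsf{Test}(7\eta_j-f(\bot))$.
>
> - If the answer is yes, close the stage with a pool of $K_j$ blanks and keep advancing.
> - Otherwise the process waits, with an empty pool. Copy its list, and blank each nonblank entry $z$ of the copy for which $\mathsf{Test}(4\eta_j-f(z))$ says yes. Push a new process that owns the copy, and advance it.
>
> **In each round**, given a query $x$:
>
> 1. Visit the waiting processes from the bottom up, running $\mathsf{Test}(7\eta_j-f(x,y))$ for $y=0,1$. At the first yes, that process adds $(x,y)$ to its pool and *handles* $x$. If there is no yes, the top process handles $x$.
> 2. Release $1$ if $\mathsf{Test}(\operatorname{vote}(x)-\frac12)$ says yes for the handler's current panel, and $0$ otherwise.
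> 3. Visit the waiting processes from the bottom up, running $\mathsf{Test}(|P|/K_j-\frac34)$. At the first yes, discard all processes above that one, close its stage, and advance it.
>
> Steps 1 and 2 are skipped for a blank query. If the stack would exceed height $\ell^{1/4}$, abort and answer $0$ from then on.

The noise for steps 1 and 2 is drawn before the query arrives, and this defines $h_t$. Closing a stage by a noisy count hides whether a particular query was accepted, as in [KMMNS23, Ste24].

An execution is *regular* up to a given moment if the following have held so far.

- Every $\mathsf{Test}(s)$ with $|s|\ge\eta_1/2$ has answered according to the sign of $s$.
- Every window has between $R/4$ and $2R$ elements.
- For every $h\in\mathcal H$, the error on each group or window is within $\tau_0/4$ of the error on the list from which it was split.

**Lemma 5.** *An execution has at most $\Lambda=\exp(\ell^{1/3})$ stages. For every input and adversary, with probability at least $1-T^{-3}$, every noise term $\xi/\ell^2$ has magnitude below $\eta_1/2$ and the execution is regular. In a regular execution, each level-$j$ pool has at most $K_j$ elements, has at least $K_j/2$ when closed, and contains only points with $f(z)\le8\eta_j$.*

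To quantify "a few teachers", call $x:I_j\to[0,\infty)$ a *fractional matching* if, for each coordinate and each value, the tuples having that value have total weight at most $1$. For $F\geq0$, define
$$\nu(F)=\max\Big\{\sum_\iota x(\iota)F(\iota):x\text{ is a fractional matching}\Big\}.$$
The functional $\nu$ is monotone and subadditive. The average of $F$ over $I_j$ is at most $\nu(F)/K_j$.

The next lemma says that open gates are trustworthy and that few gates are closed.

**Lemma 6.** *In a regular execution, every level-$j$ panel has the following properties.*

*(a) If $G(i,b)>0$ and $\mathcal C\in\mathcal L(i)$, then $(g,u)=\mathsf{Ans}_b(\mathcal C,v)$ satisfies $|e(g)-u|\le a_j$. It also satisfies $|e(g)-v|\le a_j$ whenever $v\in e(\mathcal C)$. If $j\ge1$, the hypotheses of Lemma 4 hold for this teacher and subclass.*

*(b) We have $\nu(1-G)\le K_j/10$. If $j\ge1$, then $\nu(\mathbf 1[p_s<3/4])\le K_{j-1}$ for each $s$.*

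For privacy, call the record on which the two worlds differ *special*. The outcomes of tests applied to it, and its assignment in step 5 of Algorithm 2, are *hidden*. All other test outcomes, partitions and assignments form the *transcript*. For a deterministic adversary, the transcript determines the adversary's view, which stages are open, and which non-hidden test comes next.

**Lemma 7.** *Consider partial executions in the two worlds with the same transcript and arbitrary hidden data, and suppose one of them is regular. If the next non-hidden test belongs to a level-$j$ stage, its two arguments differ by at most $\ell^3/K_{j-1}$. If it is the vote of a finished process, they differ by at most $\ell^3/K_L$.*

A level-$j$ stage has $O(K_j)$ tests that say yes, and $K_j\ll K_{j-1}^2$. Since only these tests cost privacy, Lemma 7 yields the privacy guarantee of Theorem 1.

## 6 Everlasting prediction

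We extend the predictor to infinite streams using the relabeling technique of [BNS15], as in [NNSY23, Ste24]. Divide time into phases of lengths $T_i=16^iT$ for $i\ge0$. Put $B_0=S$ and $\rho=\varepsilon/10$. Phase $0$ runs the predictor of Theorem 1 with parameters $\alpha$ and $\varepsilon/4$.

**Relabeling.** At the end of phase $i$, keep each of its nonblank queries independently with probability $\rho$. For each labeling $\pi$ of the kept queries realized by $\mathcal H$, let $m(\pi)$ be the least number of mistakes on $B_i$ of a hypothesis that realizes $\pi$. Draw $\pi$ with probability proportional to $e^{-\rho m(\pi)}$, as in the exponential mechanism [MT07]. The kept queries, labeled by $\pi$, form $B_{i+1}$.

**Later phases.** In phase $i\ge1$, assign the elements of $B_i$ independently and uniformly to $\lceil T_i^{2/3}\rceil$ groups, and fit a consistent hypothesis to each group. Answer $x$ with $\mathsf{Test}(v(x)-\frac12)$, where $v(x)$ is their average prediction and $\ln T_i$ replaces $\ell$.

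## 7 Conclusion

Every VC class can be predicted privately against adaptive queries at subpolynomial cost, even when the queries are protected. For partial classes a polynomial cost is unavoidable. Two directions remain open.

**Polylogarithmic cost.** Our main loss comes from the stack, since advancing one process restarts all those above it. This limits the number $L$ of levels. We do not know whether $\operatorname{polylog}T$ examples suffice with query privacy.

**Efficient algorithms.** The predictor enumerates cells and tuples of teachers, and it improves on voting only for very large $T$. An efficient predictor with a comparable guarantee would be interesting already for halfspaces.

## A Concentration and privacy inequalities

We use the following standard facts [Hoe63, BBL05].

**(A1)** The class $\mathcal H$ induces at most $(m+1)^d$ labelings on $m$ instances.

**(A2)** The average of $m$ numbers drawn without replacement from a list in $[0,1]$ deviates from the list's average by more than $t$ with probability at most $2e^{-2mt^2}$.

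**(A3)** For $m\geq2$ i.i.d. instances with empirical measure $\hat\mu$, with probability at least $1-\beta$, all $h,h'\in\mathcal H$ satisfy $\mu(h\ne h')\le2\hat\mu(h\ne h')+O((d\ln m+\ln(1/\beta))/m)$.

**(A4)** For a $[0,1]$-valued class with Rademacher complexity $r$ on $n$ samples, with probability at least $1-\beta$, every mean exceeds its empirical mean by at most $2r+\sqrt{\ln(1/\beta)/n}$. Rademacher complexity is subadditive under sums and unchanged by convex hulls. Composition with an $M$-Lipschitz function multiplies it by at most $M$. A bounded class with $N\ge2$ traces on the sample has complexity $O(\sqrt{\ln N/n})$.

The next lemma is a form of sparse-vector or target-charging accounting [CL23]. We include a proof of the version we need.

**Lemma 8.** *Let $P_0,P_1$ be two laws of a finite random sequence. Suppose each step either has the same conditional law under both, or is a bit $X_t$ whose conditional log-odds differ by $\Delta_t$. Let $\lambda\ge1$. Suppose that with $P_0$-probability at least $1-\delta_0$, all $|\Delta_t|\le1/(4\lambda)$ and $\sum_tX_t\Delta_t^2\le V$. Then for every event $E$ and every $\delta_1\in(0,1)$,*
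$$P_0(E)\le\exp\big(3\lambda V+\lambda^{-1}\ln(1/\delta_1)\big)P_1(E)+\delta_0+\delta_1.$$

*Proof.* Consider one bit $X$, with odds $o$ under $P_0$ and $oe^{-\Delta}$ under $P_1$. Let $r(X)$ be its likelihood ratio, and put $y=\lambda\Delta$, where $|y|\le1/4$. Then
$$\mathbb E_0\big[r(X)^\lambda e^{-3y^2X}\big]=\frac{(1+oe^{-\Delta})^\lambda(1+oe^{y-3y^2})}{(1+o)^{\lambda+1}}.$$
We have $\lambda e^{-\Delta}\le\lambda-y+y^2$ and $e^{y-3y^2}\le1+y-y^2$. These bounds sum to $\lambda+1$, so the weighted AM–GM inequality shows that the display is at most $1$.

Hence $\prod_tr(X_t)^\lambda e^{-3\lambda^2\Delta_t^2X_t}$ is a supermartingale when stopped before the first step with $|\Delta_t|>1/(4\lambda)$. By Markov's inequality, the total log-likelihood ratio exceeds $3\lambda V+\lambda^{-1}\ln(1/\delta_1)$ with $P_0$-probability at most $\delta_0+\delta_1$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 1

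**Sample size.** We have $\ln n=(2/3)^L\ell+O(\ln\ell)$. The stated bound follows from the estimate for $L$ and from $\frac14\ln\frac32>\frac1{10}$.

**Privacy.** Fix a deterministic adversary and run the two worlds side by side. Each world draws its hidden data with its own conditional probabilities. Under $P_b$, each transcript entry is drawn as in world $b$ and imposed on both worlds. Thus world $b$ is a true execution under $P_b$, and $P_0,P_1$ differ only in the conditional laws of the non-hidden tests.

By Lemma 5, world $0$ is regular with $P_0$-probability at least $1-T^{-3}$. In that case a level-$j$ stage has at most $K_j$ accepted queries, $K_j$ votes, $n$ blanked entries and two other yes answers. It therefore has at most $4K_j$ yes answers in total. The log-odds of a test are $\ell^2$ times its argument, so Lemma 7 gives $|\Delta_t|\le\ell^5/K_0$ and
$$\sum_tX_t\Delta_t^2\le\Lambda\max_{j\ge1}\frac{4K_j\ell^{10}}{K_{j-1}^2}+\frac{T\ell^{10}}{K_L^2}\le\frac{8\Lambda\ell^{10}}{\sqrt{K_0}}+\frac{\ell^{10}}T=o(\ell^{-2}).$$
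Apply Lemma 8 with $\lambda=\ell^2$ and $\delta_0=\delta_1=T^{-3}$, and then exchange the worlds. The predictor is $(o(1),2T^{-3})$-private.

**Coverage of a waiting process.** We now work on the event of Lemma 5. Consider a process waiting at level $j$, and write $\eta=\eta_j$. Let $w^*$ attain the maximum in $\Phi(Y)$, and put $\bar f(z)=\langle w^*,\phi(z)\rangle$.

Entropy is $1$-strongly concave in $\ell_1$. Hence every $w\in\mathcal W$ has objective value at most $\Phi(Y)-\|w-w^*\|_1^2/(2\eta)$. Since $\|\phi(z)\|_\infty\le1$, it follows that
$$\bar f(z)\le f(z)\le\bar f(z)+\eta/2.$$
The thresholds in Algorithm 3 then give three implications.

- A query pair or blank that fails its filter test has $\bar f>6\eta$.
- An entry that this process blanks has $\bar f<5\eta$.
- Every nonblank entry with $\bar f\le3\eta$ gets blanked.

By Lemma 6(a), each coordinate of $\phi$ has average at most $a_{j-1}\le\eta$ over the process's list. The same therefore holds for $\bar f$. Let $p$ be the fraction of entries with $\bar f\le3\eta$. Then $-p+3\eta(1-p)\le\eta$, so $p\ge\eta$. These entries are nonblank, because the process is waiting and hence $\bar f(\bot)>6\eta$.

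Each waiting process thus blanks at least $\eta_jn$ further entries. If the waiting processes are at levels $j_1,j_2,\dots$, then
$$\sum_r\eta_{j_r}\le1.\tag{3}$$
The height of the stack is at most $1+1/\eta_1\le\ell^{1/4}$, so the predictor never aborts.

**Accuracy.** Fix a round and number the processes from the bottom. For the current panel of process $r$, let $A_r(z)$ be the average of $G(\iota)g_\iota[z]$ over its tuples. The average gate is at least $0.9$ by Lemma 6(b), and the noise in the vote is below $0.1$. So if process $r$ labels $x$ wrongly, then $A_r(x,c(x))\ge1/4$.

Let $\psi$ be clipping to $[0,1]$, and define
$$F_r(z)=\min\Big\{A_r(z),\ \min_{q<r}\psi\Big(\frac{\bar f_q(z)-5\eta_{j_q}}{\eta_1}\Big)\Big\}.$$
If $x$ reaches process $r$, then $(x,c(x))$ failed all earlier filters, so every $\psi$ term equals $1$. Therefore
$$\mathbf 1[h_t(x)\ne c(x)]\le4\sum_rF_r(x,c(x)).\tag{4}$$

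An entry of $S$ that was blanked before reaching process $r$ has $F_r=0$. So the average of $F_r$ over $S$ is at most the average of $A_r$ over that process's list. Since $e(c)=0$, Lemma 6(a) bounds this by $a_{j_r-1}$ for a waiting process and by $a_L$ for the top one. By (2) and (3), these bounds sum to at most $\alpha/10$.

It remains to pass from $S$ to $\mu$. Let $\mathcal K$ be the class of functions $z\mapsto b+\sum_mb_mh_m[z]$ with $h_m\in\mathcal H$, $|b|\le2$ and $\sum_m|b_m|\le1$. It contains every $A_r$ and every $\bar f_q-5\eta_{j_q}$. By (A1) and (A4), its Rademacher complexity is $O(\sqrt{d\ell/n})$.

Every $F_r$ is a minimum of at most $\ell^{1/4}$ functions of the form $\psi(F)$ or $\psi(F/\eta_1)$ with $F\in\mathcal K$. The identity $\min(a,b)=(a+b-|a-b|)/2$ shows that Rademacher complexity is subadditive under minima. By (A4), with probability at least $1-T^{-3}$, all such minima have mean at most their empirical mean plus $O(\ell^2/\sqrt n)$. This event depends only on $S$. On it, (4) gives
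$$\mu(h_t\ne c)\le0.4\alpha+O(\ell^3/\sqrt n)\le\alpha$$
in every round. ∎

### B.2 Proof of Theorem 2

We analyze the predictor of Section 6, taking $T_0$ sufficiently large.

**Accuracy.** Let $c_0=c$, and let $c_{i+1}$ attain $m(\pi)$ for the labeling drawn after phase $i$. Then $c_i$ labels $B_i$, so some labeling has $m(\pi)=0$. By (A1), $c_{i+1}$ makes $O(d\ln T_i/\rho)$ mistakes on $B_i$, except with probability $T_i^{-2}$.

For $i\ge1$, the number of honest points in each group is binomial with mean at least $\rho T_i^{1/4}/32$, because $\gamma\ge T^{-1/12}$. So every group has at least $T_i^{1/5}$ honest points, except with probability $T_i^{-2}$. Given their positions and groups, these points are i.i.d. from $\mu$.

Apply (A3) to the honest points of each group, and to all honest points of $B_i$. Except with probability $O(T_i^{-2})$, both $c_{i+1}$ and every hypothesis fitted in phase $i$ are within $T_i^{-1/6}$ of $c_i$ under $\mu$. Applied to $S$, (A3) likewise gives $\mu(c_1\ne c)=o(1)$.

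Summing over phases, every fitted hypothesis has error at most $\alpha/3$. All noise terms in phase $i\geq1$ are below $1/6$ in magnitude, except with probability $T_i^{-2}$. A wrong answer then requires a third of the hypotheses to be wrong, so the predictor's error is at most $\alpha$. Phase $0$ is covered by Theorem 1. The total failure probability is $O(T^{-2})\le\beta$.

**Privacy.** Reveal to the adversary, for every non-special query, whether it was kept, its label and its group. A special query from phase $i$ can affect only four steps.

1. *The answers in phase $0$, if $i=0$.* These are $(\varepsilon/4,T^{-2})$-private.
2. *The labels of the other kept queries of phase $i$.* Each labeling of those queries has one or two extensions to the special query, and the heavier extension has the original weight. Including the special query therefore changes each probability by a factor in $[\frac12,2]$. It is included with probability $\rho$, so the factor relative to a blank lies in $[1-\rho/2,1+\rho]$. This step is $(2\rho,0)$-private.
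3. *The answers in phase $i+1$.* At most two groups differ. Lemma 8, with $\lambda=(\ln T_{i+1})^2$ and $V=T_{i+1}^{-1/3+o(1)}$, makes this step $(\varepsilon/4,T^{-2})$-private.
4. *The labeling after phase $i+1$.* Each $m(\pi)$ changes by at most one, so this step is $(2\rho,0)$-private.

The bounds in steps 3 and 4 hold for any values of the special query's unrevealed data in the two worlds, and hence for mixtures of those values. A special entry of $S$ affects only phase $0$ and the first labeling, which is handled as in step 4. Composition gives $(\varepsilon,2T^{-2})$-privacy, and $2T^{-2}\le\delta$. ∎

### B.3 Proof of Theorem 3

We interleave two fingerprinting attacks [Tar03, BUV14]. A few queries attack the sample, and the remaining queries attack those few. Assume $n\le T$, and let $m=100(T+1)^2$.

**The class.** Equip $\mathcal X=\mathbb F_2^{2(m+T)}$ with its standard symplectic form $\omega$. Take all partial functions $c$ satisfying $c(x)\oplus c(x')=\omega(x,x')$ wherever both values are defined. No pair is shattered, so the VC dimension is one.

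Every alternating matrix $M$ of order $m+T$ is the Gram matrix of linearly independent vectors: in a symplectic basis, take $e_i+\sum_{j<i}M_{ij}f_j$. Given $M$, we draw such a tuple uniformly at random. By Witt's extension theorem, the symplectic group acts transitively on linearly independent tuples with a given Gram matrix. Hence the law of any subtuple depends only on its own Gram matrix.

**The instance.** The tuple consists of a population $z_1,\dots,z_m$ and queries $x_1,\dots,x_T$. Draw independent uniform labels $y_i$, and set $\omega(z_i,z_j)=y_i\oplus y_j$. Let $\mu$ be uniform on the population, with $c(z_i)=y_i$.

Each round is independently *rich* with probability $\rho=1/(100\sqrt T)$, and *poor* otherwise. It has two parameters $(p_t,q_t)$, chosen using the arcsine density $1/(\pi\sqrt{p(1-p)})$.

- In a rich round, $p_t$ is drawn from this density and $q_t=\mathbf 1[p_t>1/2]$.
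- In a poor round, $p_t=1/2$ and $q_t$ is drawn from this density.

Using independent bits, set $\omega(x_t,z_i)=y_i\oplus\xi_{t,i}$ with $\xi_{t,i}\sim\operatorname{Ber}(p_t)$. For rich $s<t$, set $\omega(x_t,x_s)=\operatorname{Ber}(p_s)\oplus\zeta_{t,s}$ with $\zeta_{t,s}\sim\operatorname{Ber}(q_t)$. For poor $s<t$, let this entry be uniform.

Run the predictor on $(z_1,y_1),\dots,(z_n,y_n)$. Let $\hat y_t$ be its answers, and let $F_t(p,q)$ be the expectation of $\hat y_t$ when round $t$ uses parameters $(p,q)$.

**Accuracy forces correlation.** Jointly with the sample and the earlier queries, a query with parameters $(y,y)$ has the same law as an unsampled population point with label $y$. Moreover, $n+1$ independent draws from $\mu$ are distinct with probability at least $0.99$. By exchangeability of the population and accuracy,
$$F_t(1,1)-F_t(0,0)\ge1-2(0.1+0.1+0.01)\geq\tfrac12.$$
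Write the left side as $A_t+B_t$, where $B_t=F_t(\frac12,1)-F_t(\frac12,0)$. For sample positions $i$ and rich rounds $s$, define
$$Z_i=\sum_{t\text{ rich}}\hat y_t\frac{\xi_{t,i}-p_t}{\sqrt{p_t(1-p_t)}},\qquad Z'_s=\sum_{t>s\text{ poor}}\hat y_t\frac{\zeta_{t,s}-q_t}{\sqrt{q_t(1-q_t)}}.$$

For any function $F$ of independent $\operatorname{Ber}(p)$ bits $b_i$, we have $\frac d{dp}\mathbb EF=\mathbb E[F\sum_i(b_i-p)]/(p(1-p))$. Integrating against the arcsine density, separately on each side of $1/2$ for rich rounds, gives
$$\sum_{i\le n}\mathbb EZ_i=\frac\rho\pi\sum_tA_t,\qquad\mathbb E\sum_{s\text{ rich}}Z'_s=\frac{1-\rho}\pi\sum_tB_t.$$

**Privacy limits correlation.** Suppose sample entry $i$ is blanked. Given the parameters, the answers are then independent of the bits $\xi_{t,i}$, so $\mathbb EZ_i^2\le\rho T$ in that execution. Now apply privacy conditionally on the whole instance. Since $|Z_i|$ is bounded by a function of the instance with mean at most $T$, the true execution satisfies
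$$\mathbb EZ_i\le e\sqrt{\rho T}+1\le4\sqrt{\rho T}.$$
Blanking query $s$ similarly gives $\mathbb E[Z'_s\mid s\text{ rich}]\le4\sqrt T$, because $Z'_s$ does not use the withheld answer. Therefore
$$\frac T2\le\sum_t(A_t+B_t)\le4\pi n\sqrt{T/\rho}+\frac{4\pi\rho T^{3/2}}{1-\rho}\le126\,nT^{3/4}+0.13\,T.$$
This gives $n\ge T^{1/4}/400$. ∎

## C Proofs of Section 4

*Proof of Lemma 4.* For a member $h$ of a candidate with value $u$, call $|e(h)-u|$ its *mismatch*. Put $r=\min_{h\in\mathcal C}|e(h)-v|$ and $N=N(\mathcal C)$.

Apply faithfulness with $s=1$ to a hypothesis attaining $r$. This gives a candidate with a member of mismatch at most $2\tau$ and with score at most
$$\log_2N+\frac12+\frac{r+\tau}{16\tau}.\tag{5}$$
Let $(s,V)$, with value $u$, be the best candidate having a member of mismatch at most $4\tau$. Then $|u-v|\ge r-4\tau$. Comparing its score with (5) gives
$$s\le2\log_2N+\tfrac{13}8<k,\qquad|u-v|\le r+\tau+16\tau\log_2N.\tag{6}$$

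We claim that no $h\in V$ has mismatch in $(2\tau,4\tau]$. Suppose one does. Faithfulness gives $h'\in V^-$ such that both $e(h')$ and $\operatorname{err}_{W_s}(h')$ are within $\tau$ of $e(h)$. In particular $\operatorname{err}_{W_s}(h')\ne u$, so $h$ and $h'$ lie in different $s$-cells of $V^-$. One of these cells, $V''$, has $N(V'')\le N(V^-)/2$. It contains some $h''\in\{h,h'\}$, and $|e(h'')-u|\le5\tau$.

Since $s<k$, we can apply faithfulness to $V''$ and $h''$ with window $s+1$. We obtain an $(s+1)$-cell inside $V''$ that has a member of mismatch at most $2\tau$ and a value within $6\tau$ of $u$. Its score exceeds that of $(s,V)$ by at most $-1+\frac12+\frac6{16}<0$. This contradiction proves the claim.

Now let $\|e'-e\|_\infty\le\tau$. Every candidate with a nonempty $e'$-core has a member of $e$-mismatch at most $4\tau$. By the claim, the $e'$-core of $(s,V)$ is exactly the nonempty set $\{h\in V:|e(h)-u|\le2\tau\}$. So $(s,V)$ wins, with the same core, for every such $e'$, including $e$ itself. The two error bounds follow from this description of the core, from (6), and from $\log_2N\le(k-3)/2$. ∎

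## D Proofs of Section 5

*Proof of Lemma 5.* The number $M_j$ of stages in $\mathsf{Build}_j$ satisfies $M_0=0$ and $M_j=k(M_{j-1}+R)$. Hence $M_L\le(2k)^LR\le\ell^3$. Each stage pushes at most one process, and the height is at most $\ell^{1/4}$. The total number of stages is therefore at most $2(\ell^3)^{\ell^{1/4}}\le\Lambda$.

At most $T^2$ noise terms are drawn. Each has magnitude at least $\eta_1/2$ with probability at most $2\exp(-\ell^{7/4})$. As long as the tests obey the first condition of regularity, the claims about pools follow directly from the thresholds in Algorithm 3.

Each list $U$ that is split then has between $RK_j/2$ and $RK_j$ elements. By the Chernoff bound, a given window has size outside $[R/4,2R]$ with probability $e^{-\Omega(R)}$. Given its size, a window is a uniform subset of $U$, drawn with fresh randomness. By (A1) and (A2), a given window or group fails the approximation condition with probability at most
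$$2(T+1)^d\exp(-R\tau_0^2/32)=\exp(-\Omega(\ell^{3/2})).$$
There are $O(\Lambda T^2)$ windows and groups, so a union bound completes the proof. ∎

*Proof of Lemma 6.* (a) We use only that each group approximates $e$ within $\tau_0$, and that each window has at most $2R+1$ elements. For $j=0$, the first fact gives $|e(g)-u|\le\tau_0$, and $|e(g)-v|\le2\tau_0$ when $v\in e(\mathcal C)$.

Let $j\ge1$, $G(i,a)>0$ and $\mathcal C\in\mathcal L(i)$. For each $s$ we have $p_s(i,a)>0$, so some tuple $(i,a,b)$ is certified and has a positive helper gate. Take an $(s-1)$-cell $V$ of $\mathcal C$ and $h\in V$, and let $(g,u)=\mathsf{Ans}_b(V,e(h))$. This answer is among those listed in step 2, since $e(h)$ is a multiple of $1/n$. Induction and certification give
$$|e(g)-e(h)|\le a_{j-1}\le\tau_j,\qquad|\operatorname{err}_{W_{a,s}}(g)-e(h)|\le\tau_j/2+2a_{j-1}\le\tau_j.$$
So the windows of teacher $a$ are $\tau_j$-faithful. By (A1), $N(\mathcal C)\le(k(2R+1)+1)^d\le\ell^{3d}$, which gives $k\ge2\log_2N(\mathcal C)+3$. Lemma 4 now yields both error bounds.

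(b) The case $j=0$ is trivial. Fix $j\ge1$ and $s$. Appending a pool $P$ replaces $Y$ by a convex combination of $Y$ and the points $Y+\phi(z)$ for $z\in P$, each with weight $1/K_j$. By convexity and Lemma 5, $\Phi$ increases by at most $8\eta_j|P|/K_j$. After the $R$ stages, every $w\in\mathcal W$ therefore satisfies
$$\langle w,Y\rangle\le\Phi(Y)\le\frac{\ln|J|}{\eta_j}+8\eta_j\frac{|U|}{K_j}\le9\eta_j\frac{|U|}{K_j}.\tag{7}$$
The last step uses $\ln|J|=O(d\ell)$, $|U|/K_j\ge R/2$ and $\eta_j^2R\ge\ell^{3/2}$.

Suppose $\nu(\mathbf 1[p_s<3/4])>K_{j-1}$. Then the set $\{p_s<3/4\}$ supports a fractional matching $x$ of total weight exactly $K_{j-1}$. Put $w(i,a,b)=x(i,a)/K_{j-1}^2$. This is a distribution on $I_{j-1}$ whose marginal probabilities are all at most $1/K_{j-1}$.

Let $\operatorname{dev}(\iota)=\max_q|\operatorname{err}_U(g_{\iota,q})-u_{\iota,q}|$. Extend $w$ to $J$ by choosing the maximizing index and sign for each $\iota$. Then (7) gives
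$$\sum_\iota w(\iota)G_s(\iota)\operatorname{dev}(\iota)\le9\eta_j.$$
By regularity, an uncertified tuple has $\operatorname{dev}(\iota)>\tau_j/4$. Also, $K_{j-1}w$ is a fractional matching, so $\sum_\iota w(\iota)(1-G_s(\iota))\le1/10$ by induction. Hence
$$\frac14<\frac1{K_{j-1}}\sum_{i,a}x(i,a)\big(1-p_s(i,a)\big)\le\frac1{10}+\frac{36\eta_j}{\tau_j}=0.19,$$
a contradiction. Finally, $1-G\le\sum_s\mathbf 1[p_s<3/4]$, so $\nu(1-G)\le kK_{j-1}\le K_j/10$. ∎

*Proof of Lemma 7.* Unprimed quantities refer to the regular execution, and primed ones to the other. Corresponding processes own lists that differ in at most one entry, so $\|e-e'\|_\infty\le1/n\le\tau_0$. In the primed execution, groups approximate $e'$ within $\tau_0/4+2/R\le\tau_0$, and windows have at most $2R+1$ elements. The proof of Lemma 6(a) therefore applies to both executions.

Call a teacher *touched* if its group or one of its windows contains the special record in either execution. Along any chain of nested calls to $\mathsf{Build}$, at most two teachers are touched. Call a tuple touched if one of its coordinates names a touched teacher. For a completed panel, define
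$$D(\iota)=\begin{cases}1&\text{if }\iota\text{ is touched},\\|G(\iota)-G'(\iota)|&\text{otherwise.}\end{cases}$$

An untouched tuple has the same list of subclasses in both executions. If either of its gates is positive, its teacher also gives the same answers on that list. At level $0$ this holds because the groups agree. At higher levels it follows from Lemma 6(a) and the invariance in Lemma 4.

We claim that every level-$j$ panel satisfies
$$\nu(D)\le\sigma_j:=2(5k)^j.\tag{8}$$
The touched tuples contribute at most $2$, which proves the case $j=0$.

For $j\ge1$, let $D_s$ be the corresponding function for the $s$-th helper panel, and let $E_s(i,a)$ be the average of $D_s(i,a,b)$ over $b$. The agreement of answers gives $|p_s-p'_s|\le E_s$ on untouched tuples.

If $x$ is a fractional matching on $I_j$ of total weight at most $K_{j-1}$, then $(i,a,b)\mapsto x(i,a)/K_{j-1}$ is a fractional matching on $I_{j-1}$. By induction, every such $x$ satisfies
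$$\sum_{i,a}x(i,a)E_s(i,a)\le\sigma_{j-1}.\tag{9}$$

On an untouched tuple, the factor $\min\{1,2p_s\}$ changes by at most $2E_s$. It changes at all only if $p_s<3/4$ or $E_s\ge1/4$. Neither of these two sets supports a fractional matching of weight above $K_{j-1}$. For the first set this is Lemma 6(b). For the second, scaling such a matching to weight $K_{j-1}$ would contradict (9), since $\sigma_{j-1}<K_{j-1}/4$.

We may thus apply (9) to the restriction of an arbitrary fractional matching to either set. Summing over the two sets and the $k$ factors of $G$ gives $\nu(D)\le2+4k\sigma_{j-1}\le\sigma_j$. This proves (8).

It remains to bound the argument of each test. The vote of a level-$j$ panel changes by at most the average of $D$, which is at most $\sigma_j/K_j$. The argument of a closing test changes by at most $1/K_j$.

For a level-$j$ filter, each coordinate of $\phi(z)$ indexed by $\iota$ changes by at most $2D_s(\iota)$. The lists $U$ and $U'$ share at most $RK_j$ elements, and each has at most one more. So the same coordinate of $Y$ changes by at most $2RD_s(\iota)+2/K_j$. Under every $w\in\mathcal W$, the mean of $D_s$ is at most $\sigma_{j-1}/K_{j-1}$. Since $\mathcal W$ is the same in both executions,
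$$|f(z)-f'(z)|\le\frac{(4R+2)\sigma_{j-1}}{K_{j-1}}+\frac4{K_j}.$$
By (1), $\sigma_L\le2\ell^{1/4}$, so all these quantities are within the stated bounds. ∎
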